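\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\def\diag{\mathop{\rm diag}\nolimits}
\def\tr{\mathop{\rm tr}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}
\def\E{\mathop{\rm E}\nolimits}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large \textbf{Identifiability of the Mean Shape Via the Disk Density}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The isotropic non central disk density depends on a mean shape and on an elliptical
generator. Whether a change of one can be compensated exactly by a change of the other
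is studied in this paper. With three or more singular values the mean shape is
identified, outside an explicit class of generators which contains no analytic one. In
the plane it is not: for all but countably many mean shapes, the set of mean shapes
compatible with a given Gaussian or Kotz disk density is nowhere dense and has positive
Lebesgue measure. The cause is a small denominator problem at the zeros of Jacobi
polynomials. Finally, the limit of this set under a weak signal is computed for six
planar landmarks.
\end{abstract}

\section{Introduction and the main question.}

Exact shape densities were first obtained for Gaussian landmarks, see \citet{GM93} and
\citet{DM98}, and later for elliptical ones, see \citet{DGR03}. For the SVD approach of
\citet{LK93}, the non central disk density under a general generator was derived by
\citet{DC10}. They observe that the generator disappears in the central case. In the non
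central isotropic case they select one of three generators from the data, and then test
the equality of two mean shapes under it. Both steps draw on the same few coordinates,
and on a single one for planar figures. This leads to our question: \emph{can two
different mean shapes, with two different generators, produce exactly the same disk
density?}

First we fix the model. Let $\mathbf{X}:N\times K$ contain $N$ landmarks in $K$
dimensions, let $\mathbf{L}$ be the Helmert submatrix and let $\boldsymbol{\Theta}$ be the
known column scale matrix. The disk coordinates come from
$$
  \mathbf{L}\mathbf{X}\boldsymbol{\Theta}^{-1/2}=\bY=\mathbf{V}'\mathbf{D}\mathbf{H},
  \qquad \bW(\bY)=\mathbf{D}/\|\bY\|=\diag(l_{1},\ldots,l_{n}),
$$
where $\mathbf{D}$ holds the ordered singular values and $n=\min(N-1,K)\geq2$. We write
$\langle\mathbf{A},\bB\rangle=\tr\mathbf{A}'\bB$, $\bU=\bY/\|\bY\|$ and $\nu=(N-1)K/2$.
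In the isotropic model $\bY$ has density $\sigma^{-2\nu}h(\|\bY-\bmu\|^{2}/\sigma^{2})$,
with $\bmu\neq\mathbf{0}$, and the disk density is the density of $\bW(\bY)$. Since $\bW$
ignores scale and $\sigma$ can be absorbed in $h$, we may take
\begin{equation}\label{eq:model}
  \bY=\bmu+\beps,\qquad \|\bmu\|=1,\qquad \beps\mbox{ has density }h(\|\beps\|^{2}).
\end{equation}
A \emph{generator} is any measurable $h\geq0$ for which this is a probability density.
The Gaussian generator is $h_{\lambda}(y)=(\lambda/\pi)^{\nu}e^{-\lambda y}$, where
$\lambda=\|\bmu\|^{2}/(2\sigma^{2})$ in the original units. The disk density involves
$\bmu$ only through $\bW(\bmu)$, here called the mean shape. Our object is the
\emph{identified set}
$$
  \cI(\bmu,h)=\{\bW(\tilde{\bmu}):\ (\tilde{\bmu},\tilde h)\mbox{ has the disk density of }
  (\bmu,h)\mbox{ for some generator }\tilde h\}.
$$

The answer depends on $n$. If $n\geq3$, the identified set is a single point for every
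generator outside an explicit degenerate class. If $n=2$, then for the generators fitted
by \citet{DC10}, and all but countably many mean shapes, it contains a Cantor set of
positive Lebesgue measure and it is nowhere dense. The competing generators can be smooth
and arbitrarily close to the true one.

We know of no earlier treatment of this question. \citet{KM97} proved that the Procrustes
estimator of a planar shape is consistent under isotropic errors, but that estimator uses
$\mathbf{V}$, which the disk discards. Orbit recovery from invariants, as in \citet{BB23},
assumes Gaussian noise. \citet{GLL22} and \citet{CG23} identify a signal under noise of
unknown law; they observe the scale and require independent noise components, which for a
spherical law means normality. Two of our tools are borrowed. Zeros of orthogonal
polynomials and small denominators govern the inversion of spherical means, see
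\citet{U54} and \citet{R00}. Integrals of eigenfunctions over a submanifold are governed
by its normal geodesics, see \citet{Z92}, and this suggests Lemma \ref{lem:beam}.

Section \ref{sec:general} obtains a criterion for the equality of two disk densities and
treats $n\geq3$. The planar case is studied in Section \ref{sec:planar}. At the end,
Section \ref{sec:example} measures the identified set in the dimensions of the mouse
vertebra data and gives the consequences for inference.

\section{Mean Shape via harmonic coefficients}\label{sec:general}

We begin by finding how the generator enters the law of $\bU$. The sum $\tau$ of the
squares of two fixed entries of $\beps$ has density
\begin{equation}\label{eq:q}
  q(t)=\frac{\pi^{\nu}}{\Gamma(\nu-1)}\int_{t}^{\infty}(y-t)^{\nu-2}h(y)\,dy,\qquad t>0.
\end{equation}
Let $J_{m}(t)=P_{m}^{(0,\nu)}(1-2t)={}_{2}F_{1}(-m,m+\nu+1;1;t)$ be the Jacobi
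polynomials on $[0,1]$. By \citet[Section 4.3]{S75},
\begin{equation}\label{eq:rodrigues}
  (1-t)^{\nu}J_{m}(t)=\frac{1}{m!}\frac{d^{m}}{dt^{m}}\left[t^{m}(1-t)^{m+\nu}\right],
  \quad
  \int_{0}^{1}J_{m}J_{m'}(1-t)^{\nu}dt=\frac{\delta_{mm'}}{2m+\nu+1}.
\end{equation}
For $j\geq1$ define
\begin{equation}\label{eq:a}
  a_{j}(h)=\int_{0}^{1}q(t)J_{j-1}(t)(1-t)^{\nu}dt.
\end{equation}
When $q$ is smooth enough on $[0,1]$, integration by parts gives
\begin{equation}\label{eq:parts}
  a_{j}(h)=\frac{1}{(j-1)!}\int_{0}^{1}(-1)^{j-1}q^{(j-1)}(t)\,t^{j-1}(1-t)^{\nu+j-1}dt.
\end{equation}

\begin{lem}\label{lem:multiplier}
Let $\phi$ be a harmonic polynomial in the entries of $\bY$, homogeneous of degree
$2j\geq2$. Under (\ref{eq:model}), for every generator,
$\E\phi(\bU)=a_{j}(h)\phi(\bmu)$.
\end{lem}
\textit{Proof.} Take first $h=h_{\lambda}$, so that $q(t)=\lambda e^{-\lambda t}$.
Completing the square and using the mean value property of $\phi$,
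$$
  \E\left[\phi(\bY)e^{-u\|\bY\|^{2}}\right]
  =\left(\frac{\lambda}{\lambda+u}\right)^{\nu+2j}e^{-\lambda u/(\lambda+u)}\phi(\bmu).
$$
Multiply by $u^{j-1}/(j-1)!$, integrate over $u>0$ and put $t=u/(\lambda+u)$. Then
\begin{equation}\label{eq:gauss}
  \E\phi(\bU)=\phi(\bmu)\,\frac{\lambda^{j}}{(j-1)!}\int_{0}^{1}
  e^{-\lambda t}t^{j-1}(1-t)^{\nu+j-1}dt=\phi(\bmu)\,a_{j}(h_{\lambda})
\end{equation}
by (\ref{eq:parts}). Now let $g(y)$ be the mean of
$\phi(\bU)-\phi(\bmu)(1-\tau)_{+}^{\nu}J_{j-1}(\tau)$ when $\beps$ is uniform on the
sphere $\|\beps\|^{2}=y$. The function $g$ is bounded and does not involve $h$, and the
assertion is $\int_{0}^{\infty}g(y)y^{\nu-1}h(y)dy=0$. This holds for every
$h_{\lambda}$, so $g=0$ almost everywhere by uniqueness of the Laplace transform. \qed

\medskip
For a unit matrix $\bB$ orthogonal to $\bmu$, put
$\ell(\bY)=\langle\bmu,\bY\rangle+i\langle\bB,\bY\rangle$. The powers of $\ell$ are
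harmonic, $\ell(\bmu)=1$ and $|\ell(\bU)|\leq1$. Hence
\begin{equation}\label{eq:bound}
  a_{j}(h)=\E\ell(\bU)^{2j},\qquad |a_{j}(h)|\leq1.
\end{equation}

The group $G=O(N-1)\times O(K)$ acts by left and right multiplication, and its orbits on
the unit sphere are the level sets of $\bW$. Its invariant polynomials are freely
generated by $\tr(\bY'\bY)^{k}$, $1\leq k\leq n$. Let $\cH_{j}$ be the space of complex
invariant harmonic polynomials which are homogeneous of degree $2j$. An invariant form of
degree $2j$ is uniquely $\phi+\|\bY\|^{2}P$, with $\phi\in\cH_{j}$ and $P$ an invariant
form. Thus
\begin{equation}\label{eq:dim}
  \dim\cH_{j}=\mbox{number of partitions of $j$ with parts in }\{2,\ldots,n\}.
\end{equation}

\begin{thm}\label{th:criterion}
The models $(\bmu,h)$ and $(\tilde{\bmu},\tilde h)$ have the same disk density if and
only if
$$
  a_{j}(h)\phi(\bmu)=a_{j}(\tilde h)\phi(\tilde{\bmu})
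  \qquad\mbox{for all }j\geq1\mbox{ and }\phi\in\cH_{j}.
$$
\end{thm}
\textit{Proof.} On the unit sphere, the constants and the spaces $\cH_{j}$ span all
invariant polynomials. These are dense in the continuous functions of $\bW$ by the
Stone--Weierstrass theorem. Apply Lemma \ref{lem:multiplier}. \qed

\medskip
Each degree therefore carries one unknown factor. To eliminate it we need the following.

\begin{lem}\label{lem:beam}
Let $n\geq3$, and let $\bmu$, $\tilde{\bmu}$ be unit matrices with
$\bW(\bmu)\neq\bW(\tilde{\bmu})$. For all large $j$ there is $\phi_{j}\in\cH_{j}$ such
that $\phi_{j}(\bmu)=1$ and $|\phi_{j}(\tilde{\bmu})|\leq\frac12$.
\end{lem}
\textit{Proof.} Let $\mathcal{O}$ and $\tilde{\mathcal{O}}$ be the two orbits. We may take
$\bmu$ in the $n$-dimensional space $\mathcal{D}$ of rectangular diagonal matrices. Each
orbit meets $\mathcal{D}$ in a finite set, formed by the signed permutations of the
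singular values. Since $n\geq3$, infinitely many two-dimensional subspaces of
$\mathcal{D}$ contain $\bmu$. So one of them meets $\mathcal{O}\cup\tilde{\mathcal{O}}$
only at $\pm\bmu$. Let $\bmu,\bB$ be an orthonormal basis of it, define $\ell$ as above,
and put
$$
  \Phi_{j}(\bY)=\int_{G}\ell(g\bY)^{2j}\,dg\in\cH_{j},
$$
where $dg$ is the Haar probability measure. On the unit sphere $|\ell|<1$ off the chosen
subspace. By compactness of $\tilde{\mathcal{O}}$, we get
$\Phi_{j}(\tilde{\bmu})=O(e^{-cj})$ for some $c>0$.

The value $\Phi_{j}(\bmu)$ is the mean of $\ell^{2j}$ over the compact manifold
$\mathcal{O}$, of dimension $m$ say. Note that
\begin{enumerate}
  \item Small neighbourhoods of $\bmu$ and $-\bmu$ contribute equally, and the rest of
  $\mathcal{O}$ contributes an exponentially small amount.
  \item Tangent vectors at $\bmu$ have the form $\mathbf{A}\bmu+\bmu\mathbf{C}$ with
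  $\mathbf{A}$, $\mathbf{C}$ skew symmetric. Their diagonals vanish, so they are
  orthogonal to $\bB$.
  \item On $\mathcal{O}$ we have $\langle\bmu,\bY\rangle=1-\frac12\|\bY-\bmu\|^{2}$.
\end{enumerate}
Write $\mathcal{O}$ near $\bmu$ as a graph over its tangent space, with orthonormal
coordinates $\mathbf{v}\in\mathbb{R}^{m}$. By 2 and 3 there is a real symmetric
$\mathbf{S}$ such that, for small $\mathbf{v}$,
$$
  \ell=1-\tfrac12\mathbf{v}'(\mathbf{I}-i\mathbf{S})\mathbf{v}+O(\|\mathbf{v}\|^{3}),
  \qquad |\ell|^{2}\leq e^{-\|\mathbf{v}\|^{2}/2}.
$$
Put $\mathbf{v}=\mathbf{z}/\sqrt{j}$. Dominated convergence gives
$$
  j^{m/2}\Phi_{j}(\bmu)\longrightarrow\frac{2}{{\rm vol}\,\mathcal{O}}
  \int_{\mathbb{R}^{m}}e^{-\mathbf{z}'(\mathbf{I}-i\mathbf{S})\mathbf{z}}d\mathbf{z}
  =\frac{2\pi^{m/2}}{{\rm vol}\,\mathcal{O}}\prod_{k=1}^{m}(1-is_{k})^{-1/2}\neq0,
$$
where the $s_{k}$ are the eigenvalues of $\mathbf{S}$. Take
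$\phi_{j}=\Phi_{j}/\Phi_{j}(\bmu)$. \qed

\medskip
Say that $h$ is of \emph{finite type} if only finitely many $a_{j}(h)$ are nonzero. By
(\ref{eq:a}) and the completeness of the Jacobi polynomials, this means that $q$ is a
polynomial on $(0,1)$. For integer $\nu$, (\ref{eq:q}) gives
\begin{equation}\label{eq:inverse}
  h=(-1)^{\nu-1}\pi^{-\nu}q^{(\nu-1)}\quad\mbox{almost everywhere},
\end{equation}
so it means that $h$ itself agrees almost everywhere with a polynomial on $(0,1)$. We
can now state the first main result.

\begin{thm}\label{th:three}
If $n\geq3$ and $h$ is not of finite type, then $\cI(\bmu,h)=\{\bW(\bmu)\}$ for every
$\bmu$.
\end{thm}
\textit{Proof.} Suppose that $(\tilde{\bmu},\tilde h)$ has the same disk density and a
different mean shape. Theorem \ref{th:criterion} and Lemma \ref{lem:beam} give
$|a_{j}(h)|\leq\frac12|a_{j}(\tilde h)|$ for large $j$. Exchanging the models gives
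$|a_{j}(\tilde h)|\leq\frac12|a_{j}(h)|$. Hence $a_{j}(h)=0$ for large $j$, a
contradiction. \qed

\begin{cor}\label{cor:analytic}
If $n\geq3$ and $h$ is real analytic on $(0,\infty)$, then $\cI(\bmu,h)=\{\bW(\bmu)\}$.
This covers the Kotz, Pearson VII, Bessel and logistic generators.
\end{cor}
\textit{Proof.} For $0<t<A$ the integral in (\ref{eq:q}) equals
$$
  (A-t)^{\nu-1}\int_{0}^{1}u^{\nu-2}h(t+u(A-t))\,du+\int_{A}^{\infty}(y-t)^{\nu-2}h(y)\,dy,
$$
so $q$ is analytic on $(0,\infty)$. If it were a polynomial on $(0,1)$, it would be one
on $(0,\infty)$, which is impossible for a probability density. \qed

\medskip
The hypothesis of Theorem \ref{th:three} cannot be dropped. Let $N=5$ and $K=3$, so that
$\nu=6$, and let $h$ be constant on $[2,3]$ and zero elsewhere. For generators supported
in $[2,3]$, $q$ is a quartic on $(0,1)$. Thus $a_{j}=0$ for $j\geq6$, and
$(a_{1},\ldots,a_{5})$ is an invertible linear function of the moments of $h$ of orders
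$0$ to $4$. The total mass is a multiple of the fifth moment. By adding a small
polynomial to $h$ on $[2,3]$, we can therefore move $(a_{1},\ldots,a_{5})$ freely in a
neighbourhood. By (\ref{eq:dim}), $\cH_{1}=0$ and each of $\cH_{2},\ldots,\cH_{5}$ is
spanned by one polynomial. If none of these four vanishes at $\bmu$, Theorem
\ref{th:criterion} shows that all nearby mean shapes belong to $\cI(\bmu,h)$.

\section{Planar Case}\label{sec:planar}

Now let $n=2$. Transposing $\bY$ if necessary, we take $K=2$ and $\nu=N-1$; so triangles
in any dimension are included. The disk is described by the single coordinate
$$
  x=4l_{1}^{2}l_{2}^{2}=4|\bY'\bY|/(\tr\bY'\bY)^{2}\in[0,1],
$$
which is $0$ for collinear figures and $1$ when the two singular values agree. We write
$x_{0}=x(\bmu)$ and regard $\cI=\cI(x_{0},h)$ as a subset of $[0,1]$. Put
$\beta=(\nu-3)/2$, and let $\psi_{k}(x)=P_{k}^{(0,\beta)}(2x-1)$ be the orthogonal
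polynomials for the weight $x^{\beta}$ on $[0,1]$.

\begin{cor}\label{cor:planar}
A point $x$ belongs to $\cI(x_{0},h)$ if and only if some generator $\tilde h$ satisfies
\begin{equation}\label{eq:system}
  a_{2k}(\tilde h)\,\psi_{k}(x)=a_{2k}(h)\,\psi_{k}(x_{0}),\qquad k=1,2,\ldots
\end{equation}
\end{cor}
\textit{Proof.} With $(l_{1},l_{2})=(\cos\theta,\sin\theta)$, the jacobian of the SVD
shows that the uniform law on the sphere gives $\theta$ a density proportional to
$(l_{1}l_{2})^{\nu-2}(l_{1}^{2}-l_{2}^{2})$. Then $x=\sin^{2}2\theta$ has density
$(\beta+1)x^{\beta}$. On the sphere, the invariant forms of degree $2j$ are the
polynomials in $x$ of degree at most $j/2$. Harmonics of different degrees are
orthogonal, so $\cH_{j}=0$ for odd $j$ and $\cH_{2k}$ is spanned there by $\psi_{k}$.
Apply Theorem \ref{th:criterion}. \qed

\medskip
In particular $\cI$ is the projection of a closed subset of
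$[0,1]\times L^{1}(y^{\nu-1}dy)$, so it is Lebesgue measurable.

Let $\cZ_{k}$ be the set of the $k$ simple zeros of $\psi_{k}$, and
$\cZ=\bigcup_{k}\cZ_{k}$. Call a sequence \emph{rapidly decreasing} if it is $O(k^{-s})$
for every $s$. We use these classical facts from \citet{S75}.
\begin{enumerate}
  \item[(P1)] For fixed $r$, the $r$-th derivatives of $J_{k}$ and $\psi_{k}$ are bounded
  on $[0,1]$ by a polynomial in $k$ (Theorem 7.32.1 and Markov's inequality). The Jacobi
  coefficients of a function in $C^{\infty}[0,1]$ are rapidly decreasing (integrate by
  parts with the differential equation of Section 4.2).
  \item[(P2)] Every open subinterval of $[0,1]$ meets $\cZ_{k}$ for all large $k$
  (Theorem 6.1.1).
  \item[(P3)] Consecutive $\psi_{k}$ have no common zero. If $\psi_{k}(x)\neq0$, the
  number of sign changes in $\psi_{0}(x),\ldots,\psi_{k}(x)$ is the number of points of
  $\cZ_{k}$ above $x$ (Section 3.3).
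  \item[(P4)] The Gauss quadrature weights $1/[z(1-z)\psi_{k}'(z)^{2}]$, $z\in\cZ_{k}$,
  have sum $1/(\beta+1)$ (eq. (15.3.1)).
\end{enumerate}

To solve (\ref{eq:system}) we must divide by $\psi_{k}(x)$, and then realise the
quotients by a nonnegative function. For the first step define the compact sets
$$
  \mathcal{K}_{\gamma}=\{x\in[0,1]:\dist(x,\cZ_{k})\geq\gamma k^{-3}
  \mbox{ for all }k\geq1\},\qquad\gamma>0.
$$

\begin{lem}\label{lem:denominators}
The set $[0,1]\setminus\mathcal{K}_{\gamma}$ has measure less than $4\gamma$, and
$|\psi_{k}(x)|\geq\gamma k^{-4}$ for all $x\in\mathcal{K}_{\gamma}$ and $k\geq1$.
\end{lem}
\textit{Proof.} The measure is at most $\sum_{k}2\gamma k^{-2}<4\gamma$. Since
$\beta\geq-\frac12$ and $z(1-z)\leq\frac14$, (P4) gives $|\psi_{k}'(z)|\geq1$ on
$\cZ_{k}$. Therefore
$$
  \frac{1}{|\psi_{k}(x)|}=\left|\sum_{z\in\cZ_{k}}\frac{1}{\psi_{k}'(z)(x-z)}\right|
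  \leq\frac{k}{\dist(x,\cZ_{k})}\leq\frac{k^{4}}{\gamma}. \qed
$$

For the second step, call $h$ \emph{regular} if it is $C^{\infty}$ on $[0,\infty)$,
positive on $(0,\infty)$, and does not vanish to infinite order at $0$.

\begin{lem}\label{lem:perturb}
Let $h$ be regular. There are constants $C$ and $s$ with the following property. If
$b=(b_{k})_{k\geq1}$ is real and rapidly decreasing, and
$\|b\|:=\sum_{k}k^{s}|b_{k}|<1/C$, then there is a regular generator $\tilde h$, equal to
$h$ on $[2,\infty)$, such that
$$
  a_{2k}(\tilde h)=a_{2k}(h)+b_{k}\ \ (k\geq1),\qquad
  |\tilde h-h|\leq C\|b\|\,h,\qquad \|\tilde h-h\|_{C^{2}}\leq C\|b\|.
$$
\end{lem}
\textit{Proof.} Let $T-1\geq0$ be the order of vanishing of $h$ at $0$, so that
$h(y)\geq cy^{T-1}$ on $[0,2]$ with $c>0$. Put $r=\nu+T-2$. We construct a perturbation
$\eta$ of $q$ in three steps.
\begin{enumerate}
  \item On $[0,1]$ let $\eta=\sum_{k}(4k+\nu-1)b_{k}J_{2k-1}$. By (P1) it is smooth, and
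  $\|\eta\|_{C^{r+2}}=O(\|b\|)$ if $s$ is large enough. By (\ref{eq:rodrigues}),
  \begin{equation}\label{eq:eta}
    \int_{0}^{1}\eta(t)J_{2k-1}(t)(1-t)^{\nu}dt=b_{k},\qquad k\geq1.
  \end{equation}
  \item With $\omega_{m}=m(m+\nu+1)$, the hypergeometric form of $J_{m}$ gives
  $J_{m}^{(i)}(0)=\prod_{l=0}^{i-1}(\omega_{l}-\omega_{m})/i!$, a polynomial of exact
  degree $i$ in $\omega_{m}$. So the matrix $(J_{2m}^{(i)}(0))_{0\leq i,m<r}$ reduces to a
  Vandermonde matrix and is invertible. Add to $\eta$ the combination of
  $J_{0},J_{2},\ldots,J_{2r-2}$ which makes $\eta^{(i)}(0)=0$ for all $i<r$.
  \item Extend $\eta$ to a smooth function on $[0,\infty)$ which vanishes on
  $[2,\infty)$. This can be done by a linear operator bounded in every $C^{m}$ norm, see
  \citet{Se64}. Then subtract a multiple of a fixed smooth bump supported in $(1,2)$, so
  that $\int_{0}^{\infty}\eta=0$.
\end{enumerate}
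Steps 2 and 3 preserve (\ref{eq:eta}) and the bound $\|\eta\|_{C^{r+2}}=O(\|b\|)$. Define
$$
  \tilde h=h+(-1)^{\nu-1}\pi^{-\nu}\eta^{(\nu-1)}.
$$
The $C^{2}$ bound is immediate. Step 2 and Taylor's formula give
$|\eta^{(\nu-1)}(y)|\leq y^{T-1}\|\eta\|_{C^{r}}$, so $|\tilde h-h|\leq C\|b\|h$. In
particular $\tilde h$ is positive on $(0,\infty)$ and has the same order at $0$ as $h$.
The transform (\ref{eq:q}) of $\tilde h$ is $q+\eta$, whose integral is one. Hence
$\tilde h$ is a generator, and (\ref{eq:eta}) gives its coefficients. \qed

\medskip
Thus we reach the second main result.

\begin{thm}\label{th:cantor}
Let $n=2$, let $h$ be regular and let $x_{0}\notin\cZ$.
\begin{enumerate}
  \item For every $\kappa>0$ and all sufficiently small $\delta>0$,
  $$
    \mathcal{K}_{\kappa\delta}\cap[x_{0}-\delta,x_{0}+\delta]\subset\cI(x_{0},h).
  $$
  Each of these points is attained by a regular $\tilde h$ with
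  $|\tilde h-h|\leq\kappa h$, $\|\tilde h-h\|_{C^{2}}\leq\kappa$ and $\tilde h=h$ on
  $[2,\infty)$. In particular $\cI(x_{0},h)$ has Lebesgue density one at $x_{0}$,
  relative to $[0,1]$.
  \item The set $\cI(x_{0},h)$ is nowhere dense if and only if $a_{2k}(h)\neq0$ for
  infinitely many $k$.
\end{enumerate}
\end{thm}
\textit{Proof.}
\begin{enumerate}
  \item For $x\in\mathcal{K}_{\kappa\delta}$ with $|x-x_{0}|\leq\delta$, the system
  (\ref{eq:system}) reads $a_{2k}(\tilde h)=a_{2k}(h)+b_{k}(x)$, where
  $$
    b_{k}(x)=a_{2k}(h)\,\frac{\psi_{k}(x_{0})-\psi_{k}(x)}{\psi_{k}(x)}.
  $$
  By Lemma \ref{lem:denominators},
  $$
    |b_{k}(x)|\leq\kappa^{-1}k^{4}\,|a_{2k}(h)|\max_{[0,1]}|\psi_{k}'|.
  $$
  This bound is free of $x$ and $\delta$. It is rapidly decreasing by (P1), because $q$
  is smooth on $[0,1]$ by (\ref{eq:inverse}). For each fixed $k$ we have
  $b_{k}(x)\to0$ as $x\to x_{0}$, since $\psi_{k}(x_{0})\neq0$. By dominated convergence,
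  $\|b(x)\|\to0$ as $\delta\to0$, uniformly over the points considered. Now Lemma
  \ref{lem:perturb} supplies $\tilde h$. The omitted part of
  $[x_{0}-\delta,x_{0}+\delta]\cap[0,1]$ has measure less than $4\kappa\delta$, and
  $\kappa$ is arbitrary.
  \item By (\ref{eq:bound}) and (\ref{eq:system}), every $x$ in the closure of $\cI$
  satisfies $|\psi_{k}(x)|\geq|a_{2k}(h)\psi_{k}(x_{0})|$. So the closure misses
  $\cZ_{k}$ whenever $a_{2k}(h)\neq0$. If this happens infinitely often, the closure
  contains no interval, by (P2). Otherwise set $b_{k}=0$ whenever $a_{2k}(h)=0$, and
  define the finitely many remaining $b_{k}(x)$ as above. Lemma \ref{lem:perturb} then
  applies to every $x$ near $x_{0}$. \qed
\end{enumerate}

\begin{cor}\label{cor:kotz}
Let $n=2$ and $x_{0}\notin\cZ$, and let $h(y)\propto y^{T-1}e^{-Ry}$ be a Kotz generator,
with $R>0$ and $T$ a positive integer ($T=1$ is the Gaussian case). Then $\cI(x_{0},h)$ is
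nowhere dense and contains a Cantor set of positive Lebesgue measure.
\end{cor}
\textit{Proof.} The generator is regular, and $q(t)=Q(t)e^{-Rt}$ with $Q$ a polynomial of
degree $T-1$. Hence
$$
  (-1)^{j-1}q^{(j-1)}(t)=R^{j-1}e^{-Rt}\sum_{i=0}^{T-1}\binom{j-1}{i}(-R)^{-i}Q^{(i)}(t).
$$
For large $j$ the last term of the sum, a nonzero constant in $t$, dominates uniformly on
$[0,1]$. So $a_{j}(h)\neq0$ by (\ref{eq:parts}), and Theorem \ref{th:cantor} shows that
$\cI$ is nowhere dense and contains a compact set of positive measure. Removing countably
many points from that set leaves a perfect one. \qed

\medskip
For Gaussian $h$ and small $\kappa$, the competing error densities in Theorem
\ref{th:cantor} are still log-concave, since the perturbation is compactly supported and
small in $C^{2}$. So smoothness, unimodality and known tails do not restore
identifiability. The following restriction does restore it.

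\begin{thm}\label{th:mixtures}
Let $n=2$. If $(x_{0},h)$ and $(x,\tilde h)$ have the same disk density, and both
generators are mixtures of the $h_{\lambda}$, then $x=x_{0}$.
\end{thm}
\textit{Proof.} By (\ref{eq:gauss}), all the coefficients of both generators are positive.
Then (\ref{eq:system}) shows that $\psi_{k}(x)$ and $\psi_{k}(x_{0})$ have the same sign
for every $k$. By (P3), there are infinitely many $k$ for which $\psi_{k}$ has no zero
between $x$ and $x_{0}$. By (P2), $x=x_{0}$. \qed

\medskip
Finally, the exclusion of $\cZ$ in Theorem \ref{th:cantor} is necessary. Write
$\cI_{\lambda}=\cI(x_{0},h_{\lambda})$.

\begin{thm}\label{th:strong}
Let $n=2$. For every $x_{0}$, the diameter of $\cI_{\lambda}$ tends to zero as
$\lambda\to\infty$. Moreover, $\cI_{\lambda}=\{x_{0}\}$ for all large $\lambda$ if and
only if $x_{0}\in\cZ$.
\end{thm}
\textit{Proof.} The ``only if'' part follows from Corollary \ref{cor:kotz}. Let
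$\lambda_{m}\to\infty$, and let $x_{m}\in\cI_{\lambda_{m}}$ be attained by
$(\bmu_{m},\tilde h_{m})$. It suffices to find a subsequence along which
$x_{m}\to x_{0}$, with $x_{m}=x_{0}$ eventually when $x_{0}\in\cZ$.

Under $(\bmu_{m},\tilde h_{m})$ we have
$\bU=c_{m}\bmu_{m}+(1-c_{m}^{2})^{1/2}\mathbf{R}_{m}$, where $\mathbf{R}_{m}$ is uniform
on the unit sphere of $\bmu_{m}^{\perp}$ and independent of the random variable $c_{m}$.
Pass to a subsequence with $\bmu_{m}\to\bmu_{*}$ and $c_{m}\to c$ in law. The law of
$x(\bU)$ is that of the Gaussian model, which tends to the point mass at $x_{0}$. So, for
each $c_{0}$ in the support of $c$, the function $x$ equals $x_{0}$ at every unit $\bY$
with $\langle\bY,\bmu_{*}\rangle=c_{0}$.

Suppose that $|c_{0}|<1$. For a unit $\bY$ near $\bmu_{*}$, the quantity
$\langle\bY\mathbf{H},\bmu_{*}\rangle$ passes through $c_{0}$ as $\mathbf{H}$ moves from
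$\mathbf{I}$ to $-\mathbf{I}$ in $SO(2)$. Since $x(\bY\mathbf{H})=x(\bY)$, the function
$x$ is constant on an open part of the sphere. This is impossible, because $x$ has a
density under the uniform law. Hence $c^{2}=1$ almost surely. It follows that
$x_{m}\to x(\bmu_{*})=x_{0}$, and by (\ref{eq:bound}) that $a_{j}(\tilde h_{m})\to1$ for
each $j$. If $\psi_{k}(x_{0})=0$, then (\ref{eq:system}) forces $x_{m}\in\cZ_{k}$ for
large $m$. As $\cZ_{k}$ is finite, $x_{m}=x_{0}$ eventually. \qed

\section{Example: Six Planar Landmarks}\label{sec:example}

Theorem \ref{th:cantor} is local, but the identified set need not be small. We show this
for $N=6$ and $K=2$, the dimensions of the mouse vertebra data in \citet{DC10}. Here
$\nu=5$, $\beta=1$, and
$$
  \psi_{1}(x)=3x-2,\qquad \psi_{2}(x)=10x^{2}-12x+3.
$$
For $x\notin\cZ$ put $r_{k}=\psi_{k}(x_{0})/\psi_{k}(x)$.

\begin{thm}\label{th:weak}
Fix $x_{0}\in[0,1]$. For almost every $x$, the following holds for all sufficiently small
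$\lambda$:
$$
  x\in\cI_{\lambda}\quad\Longleftrightarrow\quad r_{1}>0\ \mbox{ and }\ 6r_{2}>r_{1}^{2}.
$$
\end{thm}
\textit{Proof.} Discarding a null set, we assume that $x\in\mathcal{K}_{\gamma}$ for some
$\gamma>0$ and that $6r_{2}\neq r_{1}^{2}$. The system (\ref{eq:system}) becomes
$a_{2k}(\tilde h)=r_{k}a_{2k}(h_{\lambda})$, and $r_{k}$ grows at most polynomially. From
(\ref{eq:gauss}), $0<a_{j}(h_{\lambda})\leq\lambda^{j}/(j-1)!$, and as $\lambda\to0$,
\begin{equation}\label{eq:small}
  a_{2}(h_{\lambda})\sim\lambda^{2}/56,\qquad a_{4}(h_{\lambda})\sim\lambda^{4}/11880.
\end{equation}
Given $\|\beps\|^{2}=y$, the density of $\tau$ is $4y^{-1}(1-t/y)_{+}^{3}$. Applying
(\ref{eq:parts}) to it, we find $a_{j}(\tilde h)=\E F_{j}(\|\beps\|^{2})$ for $j=2,4$ and
any generator $\tilde h$, where
$$
  F_{2}(y)=\frac{12}{y^{2}}\int_{0}^{1}\left(1-\frac{t}{y}\right)_{+}^{2}t(1-t)^{6}dt,
  \qquad
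  F_{4}(y)=\frac{4}{y^{4}}\int_{0}^{\min(y,1)}t^{3}(1-t)^{8}dt.
$$
Observe that
\begin{enumerate}
  \item $0<F_{2}(y)\leq\min(1,\frac{3}{14}y^{-2})$, and $y^{2}F_{2}(y)\to\frac{3}{14}$ as
  $y\to\infty$.
  \item $F_{4}(y)=y^{-4}/495$ for $y\geq1$, and $1/495\leq F_{4}(y)\leq1$ for $y\leq1$.
\end{enumerate}
Thus $F_{2}\leq495F_{4}+\frac{3}{14}(495F_{4})^{1/2}$, and Jensen's inequality gives
$$
  0<a_{2}(\tilde h)\leq495\,a_{4}(\tilde h)+\tfrac{3}{14}\left(495\,a_{4}(\tilde h)\right)^{1/2}.
$$
If $x\in\cI_{\lambda}$ for arbitrarily small $\lambda$, this and (\ref{eq:small}) yield
$0<r_{1}\leq(6r_{2})^{1/2}$, as required.

Conversely, suppose that $r_{1}>0$ and $6r_{2}>r_{1}^{2}$. On $[0,1]$ define
$$
  \eta=\sum_{k\geq3}(4k+4)(r_{k}-1)a_{2k}(h_{\lambda})J_{2k-1},\qquad
  \tilde h=h_{\lambda}+\pi^{-5}\eta^{(4)}.
$$
By (P1), $\eta^{(4)}=O(\lambda^{6})$ uniformly, while $h_{\lambda}\sim(\lambda/\pi)^{5}$.
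For small $\lambda$, therefore, $\tilde h$ is positive on $[0,1]$ and gives mass
$O(\lambda^{5})$ to $\{\|\beps\|\leq1\}$. However it is completed to a generator, its
transform (\ref{eq:q}) differs on $[0,1]$ from $\lambda e^{-\lambda t}+\eta(t)$ by a
polynomial of degree at most three, by (\ref{eq:inverse}). So the equations with $k\geq3$
hold.

It remains to solve the first two. Let $\xi$ be a random variable with a density of
compact support in $(0,\infty)$. For small $\lambda$, complete $\tilde h$ by distributing
the remaining mass of $\|\beps\|^{2}$ as $\xi^{-1/2}/\lambda$. By 1, 2 and
(\ref{eq:small}),
$$
  \left(\frac{a_{2}(\tilde h)}{a_{2}(h_{\lambda})},
  \frac{a_{4}(\tilde h)}{a_{4}(h_{\lambda})}\right)
  \longrightarrow\left(12\E\xi,\ 24\E\xi^{2}\right)\qquad(\lambda\to0).
$$
Since $\xi$ can have any positive mean and variance, these limits fill the open set
$\{(u,v):u>0,\ 6v>u^{2}\}$. Choose three laws for $\xi$ whose limits form a triangle with
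$(r_{1},r_{2})$ in its interior. For small $\lambda$, the three pairs on the left still
contain $(r_{1},r_{2})$ in their convex hull. The corresponding mixture of the three
generators solves all the equations. \qed

\medskip
For a collinear mean, $x_{0}=0$, the two inequalities reduce to
$x<(6-\sqrt6)/10\approx0.355$. So almost every mean shape with axis ratio
$l_{2}/l_{1}<0.33$ reproduces this Gaussian disk density exactly, once the signal is weak
enough. For $x_{0}=1$ they reduce to $x>(6+\sqrt6)/10\approx0.845$, which covers the axis
ratios from $0.66$ to $1$.

There are two consequences for inference from planar disk coordinates. No estimator of the
mean shape is consistent over all regular generators. Also, consider a test of equal mean
shapes in two groups which has level $\alpha$ whatever their two generators are. If both
groups are Gaussian, with mean shapes $x_{0}$ and $x\in\cI_{\lambda}$, where $\lambda$
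refers to the first group, then the data have the same law as under a null model. The
power is therefore at most $\alpha$ for all sample sizes.

These conclusions concern an unrestricted generator, and do not say that a choice among a
few fixed generators is ambiguous. By Theorem \ref{th:strong} the ambiguity is small for
concentrated data, and by Theorem \ref{th:mixtures} it is absent within the scale
mixtures of normals. For $n\geq3$ it can occur only with generators of finite type, whose
identified sets we have not classified.

\begin{thebibliography}{99}

\bibitem[Bandeira et al.(2023)]{BB23}
Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. S.
(2023). Estimation under group actions: recovering orbits from invariants.
\textit{Appl. Comput. Harmon. Anal.} 66, 236--319.

\bibitem[Capitao-Miniconi and Gassiat(2022)]{CG23}
Capitao-Miniconi, J. and Gassiat, E. (2022). Deconvolution of spherical data corrupted
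with unknown noise. arXiv:2203.00654.

\bibitem[D\'{\i}az-Garc\'{\i}a and Caro-Lopera(2010)]{DC10}
D\'{\i}az-Garc\'{\i}a, J. A. and Caro-Lopera, F. J. (2010). Shape theory via SV
decomposition II. arXiv preprint, April 2010.

\bibitem[D\'{\i}az-Garc\'{\i}a et al.(2003)]{DGR03}
D\'{\i}az-Garc\'{\i}a, J. A., Guti\'errez-J\'aimez, R. and Ramos, R. (2003).
Size-and-shape cone, shape disk and configuration densities for the elliptical models.
\textit{Braz. J. Probab. Stat.} 17, 135--146.

\bibitem[Dryden and Mardia(1998)]{DM98}
Dryden, I. L. and Mardia, K. V. (1998). \textit{Statistical Shape Analysis}. Wiley,
Chichester.

\bibitem[Gassiat et al.(2022)]{GLL22}
Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise
distribution is possible for multivariate signals. \textit{Ann. Statist.} 50, 303--323.

\bibitem[Goodall and Mardia(1993)]{GM93}
Goodall, C. R. and Mardia, K. V. (1993). Multivariate aspects of shape theory.
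\textit{Ann. Statist.} 21, 848--866.

\bibitem[Kent and Mardia(1997)]{KM97}
Kent, J. T. and Mardia, K. V. (1997). Consistency of Procrustes estimators.
\textit{J. Roy. Statist. Soc. B} 59, 281--290.

\bibitem[Le and Kendall(1993)]{LK93}
Le, H. and Kendall, D. G. (1993). The Riemannian structure of Euclidean shape spaces: a
novel environment for statistics. \textit{Ann. Statist.} 21, 1225--1271.

\bibitem[Rubin(2000)]{R00}
Rubin, B. (2000). Generalized Minkowski--Funk transforms and small denominators on the
sphere. \textit{Fract. Calc. Appl. Anal.} 3, 177--203.

\bibitem[Seeley(1964)]{Se64}
Seeley, R. T. (1964). Extension of $C^{\infty}$ functions defined in a half space.
\textit{Proc. Amer. Math. Soc.} 15, 625--626.

\bibitem[Szeg\H{o}(1975)]{S75}
Szeg\H{o}, G. (1975). \textit{Orthogonal Polynomials}, 4th ed. American Mathematical
Society, Providence.

\bibitem[Ungar(1954)]{U54}
Ungar, P. (1954). Freak theorem about functions on a sphere.
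\textit{J. London Math. Soc.} 29, 100--103.

\bibitem[Zelditch(1992)]{Z92}
Zelditch, S. (1992). Kuznecov sum formulae and Szeg\H{o} limit formulae on manifolds.
\textit{Comm. Partial Differential Equations} 17, 221--260.

\end{thebibliography}

\end{document}
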